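# Generalized Polarity and the Size of the Gap Between Multiobjective and Scalar Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Haeser and Ramos, and Stein and Volk, identified the weakest constraint qualification $GCQ_m$ under which local weak Pareto optimal points of problems with $m$ objectives are weak Kuhn–Tucker points. In general it is strictly stronger than Guignard's condition $GCQ_1$. We determine the size of this gap. For continuously differentiable data and $1\leqq k\leqq m$, the objective values of the local weak Pareto optimal points which satisfy $GCQ_k$ but have no multipliers form a purely $(m-k)$-unrectifiable set. For $k=1$ this set has $(m-1)$-dimensional measure zero. Three converse results show that the theorem is exact. We find the weakest constraint qualification for multipliers to exist almost everywhere on immersed $r$-parameter families of Pareto optimal points. For semialgebraic data we compute the largest possible dimension of the gap. We also characterize the distributions of reference points for which $GCQ_k$ yields multipliers almost surely in every Chebyshev scalarization; for $k=1$ they are the absolutely continuous ones. Finally, in biobjective problems with complementarity constraints satisfying MPCC-LICQ, only countably many Pareto values lack multipliers.

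**Keywords** Generalized bipolar cone · Weakest constraint qualification · Multiobjective Kuhn–Tucker condition · Pareto front · Rectifiability

**Mathematics Subject Classification** 90C29 · 90C46 · 28A75

## 1 Introduction

This article concerns the problem

$$\min f(x)\ \text{ s.t. }\ g(x)\leqq 0,\ h(x)=0 \tag{MOP}$$

with continuously differentiable functions $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and feasible set $X$. Inequalities between vectors are read componentwise. We write $\mathbb R^m_\geqq$ for the nonnegative orthant, $e$ for the all-ones vector of the appropriate dimension, and $\mathcal H^r$ for the $r$-dimensional Hausdorff measure.

For $m=1$, Guignard's constraint qualification (GCQ) is the weakest one under which local minimal points possess multipliers [11]. For $m>1$ it is too weak, a fact known as the gap between multiobjective and scalar optimization [1, 5, 24]. Haeser and Ramos [12] found the weakest condition for $m$ objectives. Stein and Volk [22] expressed it by a generalized bipolar cone and showed that for $m\geqq n$ it is as strong as Abadie's constraint qualification (ACQ).

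These results concern a single point. They do not say how much of a Pareto front may lack multipliers when only a weaker condition is available, as is typical for complementarity or rank constraints. Our aim is to answer this question. The starting point is that the bipolar cone from [22] contains an integer parameter which need not equal the number of objectives. Varying it gives a chain of conditions

$$GCQ=GCQ_1\ \Leftarrow\ GCQ_2\ \Leftarrow\ \cdots\ \Leftarrow\ GCQ_n=ACQ .$$

We show that each step in this chain removes one dimension from the gap, in the sense of rectifiability. Under $GCQ_k$, the Pareto values without multipliers meet every $(m-k)$-dimensional $C^1$ manifold in a null set (Theorem 4.1). Thus the relevant parameter is the codimension of the piece of the front under consideration. On an $(m-1)$-dimensional front, the ordinary GCQ suffices almost everywhere, however large $m$ is.

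Section 2 introduces the chain and the analytic tools. Section 3 shows that tangent cones are invariant in many directions at almost all points, and that such invariance reduces the effective number of objectives. The main theorem is proved in Sect. 4. Section 5 contains its three converses: for families of Pareto optimal points (Theorem 5.1), for semialgebraic problems (Theorem 5.2) and for random reference points (Theorem 5.3). Section 6 sharpens the main theorem for complementarity constraints, and Sect. 7 lists open questions.

## 2 Preliminaries

### 2.1 Optimality and Kuhn–Tucker Notions

A point $x\in X$ is *weak Pareto optimal* if no $x'\in X$ satisfies $f(x')<f(x)$. It is *Pareto optimal* if $x'\in X$ and $f(x')\leqq f(x)$ imply $f(x')=f(x)$. The set of local weak Pareto optimal points is denoted by $LWPO(f,X)$.

For any set $Y\subseteq\mathbb R^N$ and $y\in\mathbb R^N$, the tangent cone

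$$T(Y,y)=\{v\mid \exists\, t^\ell\searrow0,\ y^\ell\in Y:\ (y^\ell-y)/t^\ell\to v\}$$

is closed. With $g_A$ collecting the inequality constraints active at $x\in X$, the linearization cone is

$$L(g,h,x)=\{d\mid \nabla g_A(x)^\top d\leqq0,\ \nabla h(x)^\top d=0\}\supseteq T(X,x).$$

The ACQ requires these two cones at $x$ to be equal.

A point $x\in X$ is a *weak Kuhn–Tucker point*, $x\in KT_\geq(f,g,h)$, if

$$\nabla f(x)\lambda+\nabla g_A(x)\kappa+\nabla h(x)\nu=0$$

for some $\lambda\geqq0$ with $\lambda\neq0$, some $\kappa\geqq0$ and some $\nu$. It is a *proper Kuhn–Tucker point* if one can take $\lambda>0$. By a theorem of the alternative [22, Prop. 2.2a],

$$x\in KT_\geq(f,g,h)\iff \text{no } d\in L(g,h,x)\text{ satisfies }\nabla f(x)^\top d<0. \tag{1}$$

### 2.2 A Hierarchy of Guignard Constraint Qualifications

Following [22], for cones $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^{n\times k}$ put

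$$A^{\not>,k}=\{V\in\mathbb R^{n\times k}\mid V^\top d\not>0\ \ \forall d\in A\},\qquad B^{k,\not>}=\{d\in\mathbb R^n\mid V^\top d\not>0\ \ \forall V\in B\}.$$

**Definition 2.1** The condition $GCQ_k$ holds at $x\in X$ if $L(g,h,x)\subseteq (T(X,x)^{\not>,k})^{k,\not>}$. The set of points of $X$ at which it fails is denoted by $\Sigma_k$.

The condition $GCQ_1$ is the GCQ, and $GCQ_m$ is the WMOGCQ of [22, Def. 4.1]. The sets $\Sigma_k$ depend only on the constraints.

**Definition 2.2** The *gap set* of MOP and its part at level $k$ are

$$G(f)=f\big(LWPO(f,X)\setminus KT_\geq(f,g,h)\big),\qquad G_k(f)=f\big(LWPO(f,X)\setminus (KT_\geq(f,g,h)\cup\Sigma_k)\big).$$

A value lies outside $G(f)$ exactly if *all* local weak Pareto optimal points with this value have multipliers. Clearly

$$G_k(f)\subseteq G(f)\subseteq G_k(f)\cup f(\Sigma_k). \tag{2}$$

We will use $GCQ_k$ in the following form.

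**Lemma 2.1** *Let $x\in X$, $T=T(X,x)$ and $L=L(g,h,x)$.*

*(a) $GCQ_k$ holds at $x$ if and only if $PL\subseteq\operatorname{cl}(PT)$ for all $P\in\mathbb R^{k\times n}$.*

*(b) If $GCQ_k$ fails at $x$ and $S$ is a subspace with $T+S=T$, then there are $V\in T^{\not>,k}$ and $d\in L$ with $V^\top d>0$ and $V^\top S=\{0\}$.*

*Proof* Suppose that the inclusions in part a hold, and let $V^\top d>0$ with $d\in L$. Since the positive orthant is open, it meets $V^\top T$. Hence $V\notin T^{\not>,k}$, which proves $GCQ_k$.

Now let $d\in L$, $Pd\notin A:=\operatorname{cl}(PT)$ and $T+S=T$. Let $Q$ be the orthogonal projection onto $(PS)^\perp$. Because of $A+PS=A$, the cone $A$ contains $QPT$ but not $b=QPd$. In particular, $b\ne0$. Choose a ball around $b$ which misses $A$, and in this ball a basis of $\mathbb R^k$ with arithmetic mean $b$. Let $B$ be the matrix of these basis vectors.

Each $By$ with $y>0$ is a positive multiple of a point of the ball, and so lies outside $A$. Therefore $V^\top=B^{-1}QP$ satisfies $V\in T^{\not>,k}$, $V^\top S=\{0\}$ and $V^\top d=e/k>0$. The case $S=\{0\}$ completes part a, and the general case then gives part b. □

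It follows that $\Sigma_k\subseteq\Sigma_{k+1}$, and that the ACQ implies every $GCQ_k$. The related class of sets with convex $k$-dimensional projections is studied in [3].

### 2.3 Lipschitz Functions and Rectifiability

A set $E$ is *purely $r$-unrectifiable* if $\mathcal H^r(E\cap M)=0$ for every $r$-dimensional $C^1$ submanifold $M$. For $r=0$ this means $E=\emptyset$. A set is *countably $r$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^r$. For $r=0$ this means that it is countable. We refer to [9] for these notions and for the theorems of Rademacher, Lusin, Egorov and Whitney.

**Definition 2.3** Let $\mu$ be a Borel measure on $\mathbb R^N$. A family of subspaces $W(y)\subseteq\mathbb R^N$ is a *Rademacher field* for $\mu$ if, for every Lipschitz function $u:\mathbb R^N\to\mathbb R$, the restriction of $u$ to $y+W(y)$ is differentiable at $y$ for $\mu$-almost all $y$.

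If $M$ is an $r$-dimensional $C^1$ submanifold, Rademacher's theorem in charts shows that its tangent spaces form a Rademacher field for $\mathcal H^r$ restricted to $M$. The following results on general measures are needed only for Theorem 5.3.

**Theorem 2.1** *For every finite Borel measure $\mu$ on $\mathbb R^N$ there is a Borel family of subspaces $D_\mu(a)$, the decomposability bundle of [2], with the following properties.*

*(a) [2, Th. 1.1(i)] $D_\mu$ is a Rademacher field for $\mu$.*

*(b) [17, Th. 1.4(II)] For each $\varepsilon>0$ there is a Lipschitz function $\varphi$ such that, for all $a$ outside a set of $\mu$-measure less than $\varepsilon$, some sequence $t^\ell\searrow0$ satisfies*

$$(\varphi(a+t^\ell v)-\varphi(a))/t^\ell\to-\operatorname{dist}(v,D_\mu(a))\quad\text{uniformly for }\|v\|<1 .$$

*(c) [7, Th. 1.14] If every Lipschitz function is differentiable $\mu$-almost everywhere, then $\mu$ is absolutely continuous with respect to Lebesgue measure.*

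Part b is the case of the cited theorem in which the blow-up prescribed at $a$ is $-\operatorname{dist}(\cdot,D_\mu(a))$. We also need a standard smoothing device (cf. [16, Lemma 2.2]).

**Lemma 2.2** *Let $\varphi:\mathbb R^N\to\mathbb R$ be Lipschitz and let $K\neq\emptyset$ be compact. Then there is a Lipschitz function $\tilde\varphi$, of class $C^\infty$ outside $K$, with $|\tilde\varphi-\varphi|\leqq\operatorname{dist}(\cdot,K)^2$.*

*Proof* Take a locally finite smooth partition of unity $(\chi_i)$ on $\mathbb R^N\setminus K$ with compact supports. Choose mollifications $\varphi_i$ of $\varphi$ such that $|\varphi_i-\varphi|\leqq\operatorname{dist}(\cdot,K)^2$ and $|\varphi_i-\varphi|\,\|\nabla\chi_i\|\leqq2^{-i}$ on $\operatorname{supp}\chi_i$. Put $\tilde\varphi=\sum\chi_i\varphi_i$ outside $K$ and $\tilde\varphi=\varphi$ on $K$.

Then $\tilde\varphi$ is continuous, and outside $K$ its gradient $\sum\chi_i\nabla\varphi_i+\sum(\varphi_i-\varphi)\nabla\chi_i$ is bounded. Splitting a segment at its first and last points in $K$ shows that $\tilde\varphi$ is Lipschitz. □

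## 3 Invariant Tangent Cones

### 3.1 Invariance at Almost All Points

The next lemma makes no assumption on the set $Y$, and $\mu$ need not be related to it.

**Lemma 3.1** *Let $Y\subseteq\mathbb R^N$, and let $W$ be a Rademacher field for $\mu$. Then $T(Y,y)+W(y)=T(Y,y)$ for $\mu$-almost all $y$.*

*Proof* For $j\in\mathbb N$ and an open ball $B$ with rational centre and radius, put

$$E_{B,j}=\{y\mid (y+tB)\cap Y=\emptyset\ \text{ for all } 0<t<1/j\}.$$

For almost all $y$, the distance functions of all nonempty sets $E_{B,j}$ are differentiable along $W(y)$. Fix such a $y$, and let $v\notin T(Y,y)$ and $w\in W(y)$.

There are $B$ and $j$ with $v\in B$ and $y\in E_{B,j}$. The function $\operatorname{dist}(\cdot,E_{B,j})$ is minimal at $y$, so its derivative along $W(y)$ vanishes. Hence there are points $y_t\in E_{B,j}$ with $y_t=y+tw+o(t)$ as $t\searrow0$.

Assume that $v+w\in T(Y,y)$, with corresponding sequences $t^\ell$ and $y^\ell\in Y$. Then $(y^\ell-y_{t^\ell})/t^\ell\to v$. Thus $y^\ell\in y_{t^\ell}+t^\ell B$ for large $\ell$, which contradicts $y_{t^\ell}\in E_{B,j}$. So the complement of $T(Y,y)$ is invariant under $W(y)$, and therefore so is $T(Y,y)$. □

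**Remark 3.1** Arguments of this type go back to the classical theory of contingents [20, Ch. IX]. The use of distance functions of porous sets is familiar from the differentiability theory of Lipschitz functions [19].

### 3.2 Reduction of the Number of Objectives

Let $\mathcal U$ be the countable family of open balls in $\mathbb R^n$ which have rational centre and radius and meet $X$. For $U\in\mathcal U$ put

$$Z_U=f(X\cap U)+\mathbb R^m_\geqq .$$

We call $y\in Z_U$ *$U$-minimal* if no $z\in Z_U$ satisfies $z<y$. For each $x\in LWPO(f,X)$ there is some $U\in\mathcal U$ containing $x$ such that $f(x)$ is $U$-minimal.

**Lemma 3.2** *Let $y$ be $U$-minimal, and let $x\in X\cap U$ satisfy $f(x)\leqq y$. Suppose that $T(Z_U,y)+W=T(Z_U,y)$ for a subspace $W$ of dimension $m-k$, where $k\geqq1$. If $GCQ_k$ holds at $x$, then $x$ is a weak Kuhn–Tucker point.*

*Proof* Put $C=T(Z_U,y)$ and $J=\nabla f(x)^\top$. Since $y$ is $U$-minimal, $C$ contains no vector $v<0$. For all $x'\in X\cap U$ we have $f(x')+y-f(x)\in Z_U$, and this gives $J\,T(X,x)\subseteq C$.

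Let $Q\in\mathbb R^{k\times m}$ have kernel $W$. As $C$ is closed and invariant under $W$, the set $QC$ is closed, and $Qv\in QC$ implies $v\in C$. Lemma 2.1a with $P=QJ$ yields

$$QJ\,L(g,h,x)\subseteq\operatorname{cl}(QJ\,T(X,x))\subseteq QC .$$

Hence $J\,L(g,h,x)\subseteq C$, and (1) proves the claim. □

## 4 The Size of the Gap

Let $H=\{a\in\mathbb R^m\mid e^\top a=0\}$. With a reference point $a\in H$ we associate the Chebyshev, or Pascoletti–Serafini [18], scalarization

$$\min_{x\in X}\ \max_{i=1,\dots,m}\,(f_i(x)-a_i). \tag{$P(a)$}$$

Its local minimal points lie in $LWPO(f,X)$. For $U\in\mathcal U$, let $\varphi_U(a)$ be the infimum of its objective over $X\cap U$, and put $\Phi_U(a)=a+\varphi_U(a)e$. Both maps are Lipschitz on $H$.

If $x\in X\cap U$ and $f(x)=a+se$ is $U$-minimal, where $a\in H$, then $x$ solves $P(a)$ on $X\cap U$ and $f(x)=\Phi_U(a)$. In particular,

$$f(LWPO(f,X))\subseteq\bigcup_{U\in\mathcal U}\Phi_U(H). \tag{3}$$

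So the set of all local weak Pareto values has Hausdorff dimension at most $m-1$.

**Proposition 4.1** *Let $W$ be a Rademacher field for a Borel measure $\mu$ on $H$. Then, for $\mu$-almost all $a$, every local minimal point of $P(a)$ which satisfies $GCQ_{m-\dim W(a)}$ is a weak Kuhn–Tucker point.*

*Proof* Fix $U\in\mathcal U$. At almost every $a$, the function $\varphi_U$ has a derivative $\ell_a$ along $W(a)$. The subspace

$$\widehat W(\Phi_U(a))=\{w+\ell_a(w)e\mid w\in W(a)\}$$

has the same dimension as $W(a)$. For a Lipschitz function $u$ on $\mathbb R^m$ and $w\in W(a)$ we have

$$u\big(\Phi_U(a)+w+\ell_a(w)e\big)=(u\circ\Phi_U)(a+w)+o(\|w\|).$$

Since $u\circ\Phi_U$ is Lipschitz, $\widehat W$ is a Rademacher field for the image of $\mu$ under $\Phi_U$. By Lemma 3.1, for almost all $a$ and all $U\in\mathcal U$, the cone $T(Z_U,\Phi_U(a))$ is invariant under a subspace of dimension $\dim W(a)$.

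A local minimal point $x$ of $P(a)$ is minimal on $X\cap U$ for some $U\in\mathcal U$ containing $x$. Then $\Phi_U(a)$ is $U$-minimal and $f(x)\leqq\Phi_U(a)$, so Lemma 3.2 applies. □

We can now prove the main result.

**Theorem 4.1** *Let $f,g,h$ be continuously differentiable.*

*(a) For each $k\in\{1,\dots,m\}$, the set $G_k(f)$ is purely $(m-k)$-unrectifiable.*

*(b) $\mathcal H^{m-1}(G_1(f))=0$.*

*Proof* Let $M\subseteq\mathbb R^m$ be a $C^1$ submanifold of dimension $m-k$. By Lemma 3.1, for $\mathcal H^{m-k}$-almost all $y\in M$, all cones $T(Z_U,y)$, $U\in\mathcal U$, are invariant under the tangent space of $M$ at $y$. Let such a $y$ equal $f(x)$ with $x\in LWPO(f,X)\setminus\Sigma_k$. Then $y$ is $U$-minimal for some $U$ containing $x$, and Lemma 3.2 gives $x\in KT_\geq(f,g,h)$. Hence $y\notin G_k(f)$, which proves part a.

For part b, apply Proposition 4.1 to Lebesgue measure on $H$ with $W(a)=H$, and let $N$ be the exceptional null set. By the argument preceding (3), $G_1(f)$ is contained in $\bigcup_U\Phi_U(N)$. This is a countable union of Lipschitz images of a null set. □

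For $k=m$, part a states that $G_m(f)$ is empty, which is the sufficiency part of [12, Th. 4.1]. To our knowledge, the cases $k<m$ are new. Closest in spirit to part b is Clarke's observation [6] that inequality constrained problems are calm, and hence have multipliers, for almost all right-hand sides. There the constraints are perturbed, whereas here they are fixed. A recent almost-everywhere result for weighted sums [14] concerns the uniqueness of the optimal objective vector rather than multipliers.

Part b says nothing if the whole front is an $\mathcal H^{m-1}$-null set. The next result covers this case as well.

**Corollary 4.1** *Let $X$ be compact, and let the GCQ hold at all of its points. Then the value of each Pareto optimal point is a limit of values of weak Pareto optimal points which are weak Kuhn–Tucker points.*

*Proof* Let $\bar x$ be Pareto optimal, and write $f(\bar x)=\bar a+\bar se$ with $\bar a\in H$. By Proposition 4.1, there are $a^\ell\to\bar a$ such that global minimal points $x^\ell$ of $P(a^\ell)$ are weak Kuhn–Tucker points. Comparison with $\bar x$ shows that each cluster point $x$ of $(x^\ell)$ satisfies $f(x)\leqq f(\bar x)$. Hence $f(x)=f(\bar x)$. □

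Theorem 4.1 also yields positive multipliers at local Geoffrion proper Pareto optimal points [22, Def. 2.2]. These are the points $x$ with the following property, for some $\Theta>0$ and all $x'\in X$ near $x$: whenever $\Delta=f(x')-f(x)$ has an entry $\Delta_i<0$, it has an entry $\Delta_l\geqq-\Delta_i/\Theta$.

**Corollary 4.2** *Let $1\leqq k\leqq m$. The values of the local Geoffrion proper Pareto optimal points which satisfy $GCQ_k$ but are not proper Kuhn–Tucker points form a purely $(m-k)$-unrectifiable set.*

*Proof* Let $x$ be such a point, and put $A_j=I+ee^\top/j$ for an integer $j\geqq m\Theta$. Suppose that $A_j\Delta<0$ for some $x'\in X$ near $x$. Then $\sigma=-\min_i\Delta_i>0$, and some $l$ satisfies

$$(A_j\Delta)_l\geqq\sigma/\Theta-m\sigma/j\geqq0,$$

a contradiction. Thus $x\in LWPO(A_jf,X)$. A weak multiplier $\lambda$ for $A_jf$ would give the multiplier $A_j\lambda>0$ for $f$. So $f(x)$ lies in $\bigcup_jA_j^{-1}G_k(A_jf)$, and Theorem 4.1a applies. □

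## 5 Weakest Constraint Qualifications

### 5.1 Families of Pareto Optimal Points

We first fix the constraints and vary the objective function, as in [11, 12, 22].

**Theorem 5.1** *Let $g,h$ be continuously differentiable, and let $0\leqq r\leqq m-1$. The following are equivalent.*

*(a) The set $\Sigma_{m-r}$ is purely $r$-unrectifiable.*

*(b) For every $f\in C^1(\mathbb R^n,\mathbb R^m)$ and every $r$-dimensional $C^1$ submanifold $M\subseteq\mathbb R^n$ on which $f$ is an immersion, $\mathcal H^r$-almost all points of $M\cap LWPO(f,X)$ are weak Kuhn–Tucker points.*

*If (a) fails, then (b) is violated by a compact set $K$ of globally Pareto optimal points with $\mathcal H^r(f(K))>0$.*

*Proof* Put $k=m-r$, and assume (a). Cover $M$ by countably many pieces which $f$ maps diffeomorphically onto submanifolds. A point violating (b) lies in $\Sigma_k$ or has its value in $G_k(f)$. In each piece, both possibilities describe null sets, by (a) and Theorem 4.1a. This proves (b).

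Conversely, let $\mathcal H^r(M\cap\Sigma_k)>0$ for an $r$-dimensional $C^1$ submanifold $M$. We construct $f$ in three steps.

*Step 1: Selection of generalized normals.* A local $C^1$ diffeomorphism transforms tangent and linearization cones by the same linear isomorphism. It therefore affects neither $GCQ_k$ nor (1). After shrinking $M$, we may work in an open set $O$ with coordinates $x=(t,z)\in\mathbb R^r\times\mathbb R^{n-r}$ in which $M=O\cap S$, where $S=\mathbb R^r\times\{0\}$.

Let $\mathcal W$ be the set of triples $(x,V,d)$ with $x\in M\cap X$ and

$$V\in T(X,x)^{\not>,k},\qquad V^\top S=\{0\},\qquad d+S\subseteq L(g,h,x),\qquad V^\top d>0. \tag{4}$$

By Lemma 3.1, almost every $x\in M\cap\Sigma_k$ satisfies $T(X,x)+S=T(X,x)$, and hence $S\subseteq L(g,h,x)$. By Lemma 2.1b, each such $x$ occurs in a triple of $\mathcal W$.

For $V=(v^1,\dots,v^k)$ and $s>0$ define

$$\omega(x,V,s)=\sup\left\{\frac{\max\{0,\ \min_j (v^j)^\top(x'-x)\}}{\|x'-x\|}\ \middle|\ x'\in X\cap O,\ 0<\|x'-x\|<s\right\},$$

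with $\sup\emptyset=0$. This function is lower semicontinuous in $(x,V)$ and nondecreasing in $s$. By compactness of the unit sphere, the first condition in (4) is equivalent to $\omega(x,V,s)\to0$ as $s\searrow0$. Hence $\mathcal W$ is a Borel set.

Its projection to $M$ is analytic, thus measurable, and has positive measure. The Jankov–von Neumann theorem [13, Th. 18.1] gives a measurable selection $x\mapsto(V_x,d_x)$ on this projection. By the theorems of Lusin and Egorov, there is a compact subset $K$ with $\mathcal H^r(K)>0$ on which $V_x$ is continuous and $\omega(x,V_x,s)\to0$ uniformly.

*Step 2: The first $k$ objectives.* We construct an open set $O'$ with $K\subseteq O'\subseteq O$ and a function $F\in C^1(O',\mathbb R^k)$ such that

$$F(x)=0\ \text{ and }\ \nabla F(x)=-V_x\quad\text{for all }x\in K, \tag{5}$$

$$x'=(t',z')\in X\cap O',\ F(x')\leqq0\quad\Longrightarrow\quad z'=0,\ F(x')=0. \tag{6}$$

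For $x,x'\in K$ we have $V_x^\top(x'-x)=0$. Whitney's extension theorem therefore gives $\tilde F\in C^1(\mathbb R^n,\mathbb R^k)$ satisfying (5).

Put $\delta=\operatorname{dist}(\cdot,K)$. For $x'\in X$ near $K$, expand $\tilde F$ at a point of $K$ nearest to $x'$. The uniform continuity of $\nabla\tilde F$ near $K$ and the uniform convergence from Step 1 yield

$$\max_j\tilde F_j(x')\geqq-\delta(x')\,\theta(\delta(x'))$$

for some continuous, strictly increasing function $\theta$ with $\theta(0)=0$.

Let $\tilde\delta$ be the smoothing of $\delta$ from Lemma 2.2, so that $\delta/2\leqq\tilde\delta\leqq2\delta$ near $K$. Define

$$\eta(x')=\int_0^{4\tilde\delta(x')}\theta(s)\,ds .$$

Since $\nabla\tilde\delta$ is bounded outside $K$, the function $\eta$ is $C^1$ near $K$, and it vanishes on $K$ together with its gradient. At nearby points outside $K$ we have $\eta\geqq\int_\delta^{2\delta}\theta>\delta\,\theta(\delta)$. Hence $F=\tilde F+\eta e$ satisfies (5), and $\max_jF_j>0$ on $(X\cap O')\setminus K$ for a small neighbourhood $O'$ of $K$. This gives (6).

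*Step 3: The objective function.* On $O'$ define

$$f(t,z)=\big(F(t,z)-(e^\top t)\,e,\ \ t\big)\in\mathbb R^k\times\mathbb R^r .$$

This is an immersion on $M\cap O'$, and $\mathcal H^r(f(K))>0$.

Let $x=(t,0)\in K$ and $x'=(t',z')\in X\cap O'$ satisfy $f(x')\leqq f(x)$. Then $t'\leqq t$ and $F(x')\leqq(e^\top t'-e^\top t)e\leqq0$. By (6), $z'=0$ and $F(x')=0$. It follows that $e^\top t'\geqq e^\top t$, and so $x'=x$.

Next, replace the $t$-component of $d_x$ by $-\varepsilon e$. By (4), the resulting vector $d$ lies in $L(g,h,x)$, and

$$\nabla f(x)^\top d=(-V_x^\top d_x+r\varepsilon e,\ -\varepsilon e)<0$$

for small $\varepsilon>0$. By (1), $x$ is not a weak Kuhn–Tucker point.

Finally, take a $C^1$ function $\chi$ with values in $[0,1]$ and compact support in $O'$ which equals one near $K$. Let $c$ exceed all components of $f$ on $\operatorname{supp}\chi$. Then $\hat f=\chi f+(1-\chi)ce$ extends to a $C^1$ function on $\mathbb R^n$ in the original coordinates, and it agrees with $f$ near $K$.

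For $x\in K$ and $x'\in X$, the inequality $\hat f(x')\leqq\hat f(x)$ forces $\chi(x')>0$ and $f(x')\leqq f(x)$, hence $x'=x$. So all points of $K$ are globally Pareto optimal for $\hat f$, and none is a weak Kuhn–Tucker point. □

For $r=0$, Theorem 5.1 reduces to [12, Th. 4.1] and [22, Th. 5.1], applied at every feasible point. Step 2 is a version of the gradient characterization used in those papers which is uniform along $K$. For $r=m-1$, the theorem states that the weakest constraint qualification is the scalar one, required almost everywhere on each $(m-1)$-dimensional manifold.

### 5.2 Semialgebraic Problems

For semialgebraic data the size of the gap can be computed exactly. We use standard facts from [4, 8] and put $\dim\emptyset=-1$.

**Theorem 5.2** *Let $g,h$ be semialgebraic and continuously differentiable. Then*

$$\max_f\ \dim G(f)=\max_{k=1,\dots,m}\ \min\{m-k,\ \dim\Sigma_k\}, \tag{7}$$

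*where $f$ ranges over the semialgebraic functions in $C^1(\mathbb R^n,\mathbb R^m)$.*

*Proof* By the Tarski–Seidenberg theorem, $\Sigma_k$, $G(f)$ and $G_k(f)$ are semialgebraic. A semialgebraic set is a finite union of $C^1$ manifolds. It is therefore purely $r$-unrectifiable exactly if its dimension is less than $r$.

Since the sets $\Sigma_k$ increase with $k$, for $0\leqq r\leqq m-1$ the right-hand side of (7) is at least $r$ exactly if $\dim\Sigma_{m-r}\geqq r$. Both sides of (7) are at most $m-1$, the left one by (3). It thus suffices to show that $\dim\Sigma_{m-r}\geqq r$ holds if and only if $\dim G(f)\geqq r$ for some $f$.

If $\dim\Sigma_{m-r}<r$, then (2) and Theorem 4.1a give $\dim G(f)<r$ for all semialgebraic $f$.

Let $\dim\Sigma_k\geqq r$, where $k=m-r$. Carry out Step 1 of the previous proof with a semialgebraic manifold $M\subseteq\Sigma_k$ and a semialgebraic chart. Then $\mathcal W$ is semialgebraic, and its projection has full measure in $M$. So there is a semialgebraic selection $(V_t,d_t)$ at the points $(t,0)$ which is of class $C^1$ on an open ball $B\subseteq\mathbb R^r$.

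For each $t\in B$, the function $s\mapsto\omega((t,0),V_t,s)$ is semialgebraic and tends to zero. By its Puiseux expansion, $t$ lies in one of the semialgebraic sets

$$A_i=\{t\in B\mid \omega((t,0),V_t,s)\leqq s^{1/i}\ \text{ for all }0<s<1/i\},\qquad i\in\mathbb N .$$

Some $A_i$ has positive measure and hence contains an open ball $B'$. For $(t,z)\in O$ with $t\in B'$ and $\|z\|<1/i$, put

$$F(t,z)=-V_t^\top(0,z)+2\|z\|^{1+1/i}e .$$

This function is semialgebraic and $C^1$, with $F(t,0)=0$ and $\nabla F(t,0)=-V_t$. At feasible points it satisfies $\max_jF_j(t,z)\geqq\|z\|^{1+1/i}$. Thus (5) and (6) hold for a small closed ball $K$ in $B'\times\{0\}$. Step 3, with a semialgebraic function $\chi$, gives a semialgebraic objective function with $\dim G(f)\geqq r$. □

In particular, for semialgebraic data satisfying $GCQ_k$ everywhere, the gap has dimension at most $m-k-1$. It is finite if $k=m-1$. A single quadratic constraint attains this bound.

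**Example 5.1** Let $k<m\leqq n$ and $g(x)=x_{k+1}^2-x_1^2-\dots-x_k^2$. The ACQ holds at all feasible points outside the subspace $N=\{x_1=\dots=x_{k+1}=0\}$. On $N$, the tangent cone is $X$ and the linearization cone is $\mathbb R^n$. Projecting onto the first $k+1$ coordinates shows $\Sigma_{k+1}=N$.

Any $P\in\mathbb R^{k\times n}$ has a kernel vector $u\ne0$ supported in the first $k+1$ coordinates. For every $d$, the line $d+\mathbb Ru$ meets $X$. Indeed, if $u_{k+1}=0$, then $u$ is an interior point of the cone $X$; otherwise the line meets $\{x_{k+1}=0\}\subseteq X$. So $\Sigma_k=\emptyset$, and the value of (7) is $m-k-1$.

**Example 5.2** Let $X$ be the set of $n_1\times n_2$ matrices of rank at most $\rho$, where $1\leqq\rho<\min\{n_1,n_2\}$, described by the vanishing of all minors of order $\rho+1$. Multiplication by invertible matrices preserves $X$ and the span of these minors. So it suffices to consider the points $\operatorname{diag}(I,0)$.

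At rank $\rho$, the Schur complement shows that both cones consist of the matrices with vanishing lower right block. Hence the ACQ holds.

At smaller rank, the tangent cone contains all matrices $uv^\top$. Every linear map $P$ into $\mathbb R^2$ sends these matrices onto its range. This is clear if $P$ has rank at most one. Otherwise, let $P(u_1v_1^\top)$ and $P(u_2v_2^\top)$ be linearly independent, and suppose that fixing one factor never gives a surjective map of the other. Then $P(u_1v_2^\top)$ and $P(u_2v_1^\top)$ are multiples of both vectors and so vanish. But then $v\mapsto P((u_1+u_2)v^\top)$ is surjective, a contradiction. Thus $\Sigma_2=\emptyset$.

At rank $\rho-1$, the linearization cone is the whole space, while the lower right block of a tangent vector has rank at most one. The symmetric part of a $2\times2$ submatrix of this block is never positive definite. Hence $GCQ_3$ fails.

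Consequently, rank constrained problems have no gap for $m\leqq2$. For $m\geqq3$, the value of (7) is

$$\min\{m-3,\ (\rho-1)(n_1+n_2-\rho+1)\}.$$

### 5.3 Random Reference Points

We now fix a distribution of reference points and vary the whole problem. The converse of Proposition 4.1 rests on the following construction.

**Lemma 5.1** *Let $1\leqq k<m$, let $K\subseteq H$ be nonempty and compact, and let $\varphi:H\to\mathbb R$ be Lipschitz. Suppose that for each $a\in K$ there is a subspace $W(a)\subseteq H$ with $\dim W(a)<m-k$ and*

$$\liminf_{t\searrow0}\frac{\varphi(a+tv)-\varphi(a)}t\leqq-\operatorname{dist}(v,W(a))\quad\text{for all }v\in H. \tag{8}$$

*Then there is a problem with $n=m$, $f(x)=x$ and one $C^\infty$ inequality constraint which has the following properties.*

*(a) $GCQ_k$ holds at every feasible point.*

*(b) For each $a\in K$, the problem $P(a)$ has a unique global minimal point. It is Pareto optimal, but not a weak Kuhn–Tucker point.*

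*(c) $G(f)$ is a Lipschitz graph over $K$.*

*Proof* Let $\tilde\varphi$ be as in Lemma 2.2. Choose $c>0$ such that $\psi=c\tilde\varphi$ has Lipschitz constant less than $1/m$. Then $\psi$ satisfies (8) with the factor $c$ on the right-hand side. For $a\in H$ and $s\in\mathbb R$ put $\gamma(a+se)=\psi(a)-s$, and let

$$X=\{\gamma\leqq0\},\qquad \widehat K=\{a+\psi(a)e\mid a\in K\}.$$

We first describe $X$ by a smooth constraint. The open sets $\{\gamma<0\}$, $\{\gamma>0\}$ and $\{a+se\mid a\notin K\}$ cover $\mathbb R^m\setminus\widehat K$. Take a subordinate, locally finite smooth partition of unity $(\chi_i)$ with compact supports. Put $\gamma_i=-1$, $1$ or $\gamma$, according to the set to which $\chi_i$ is assigned.

For sufficiently small $c_i>0$, the series $g=\sum c_i\chi_i\gamma_i$ converges uniformly with all derivatives. The function $g$ has the same sign as $\gamma$, and $\nabla g=0$ on $\widehat K$. Near any other zero, $g$ is a smooth positive multiple of $\gamma$, so $\nabla g\neq0$ there. Thus $X=\{g\leqq0\}$, and the ACQ holds on $X\setminus\widehat K$.

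At $x=a+\psi(a)e\in\widehat K$, inequality (8) gives

$$T(X,x)\supseteq C:=\{v+se\mid v\in H,\ s\geqq-c\operatorname{dist}(v,W(a))\}.$$

Let $P\in\mathbb R^{k\times m}$. Its kernel has dimension at least $m-k$, and so contains some $u=v+se\notin W(a)$. We may assume $s\geqq0$. Then $s+c\operatorname{dist}(v,W(a))>0$, so $u$ is an interior point of the cone $C$. For each $d$ we obtain $d+\tau u\in C$ for large $\tau$, and hence $Pd\in P\,T(X,x)$. Lemma 2.1a proves part a.

A nonzero vector $v+se\geqq0$ with $v\in H$ satisfies $s>0$ and $\|v\|\leqq ms$. By the choice of $c$, adding it strictly decreases $\gamma$. Hence $a+\psi(a)e$ is Pareto optimal and is the unique global minimal point of $P(a)$. On $\widehat K$ we have $\nabla g=0$ and $\nabla f=I$, so no multipliers exist. This proves part b. Since the ACQ holds at all other feasible points, $G(f)=\widehat K$. □

**Theorem 5.3** *Let $\mu$ be a finite Borel measure on $H$, and let $1\leqq k\leqq m$. The following are equivalent.*

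*(a) For every problem MOP with $m$ objectives and for $\mu$-almost all $a$, each local minimal point of $P(a)$ which satisfies $GCQ_k$ is a weak Kuhn–Tucker point.*

*(b) $\dim D_\mu(a)\geqq m-k$ for $\mu$-almost all $a$.*

*For $k=1$, both are equivalent to the absolute continuity of $\mu$ with respect to Lebesgue measure on $H$. If (b) fails, then (a) is violated by a problem with $C^\infty$ data which satisfies $GCQ_k$ at every feasible point.*

*Proof* Statement (b) implies (a) by Theorem 2.1a, Proposition 4.1 and the monotonicity of the sets $\Sigma_k$.

If (b) fails, then $k<m$, and the set $E=\{a\mid\dim D_\mu(a)<m-k\}$ has positive measure. Apply Theorem 2.1b with $\varepsilon<\mu(E)$. By inner regularity, there is a compact set $K\subseteq E$ with $\mu(K)>0$ on which (8) holds with $W=D_\mu$. Lemma 5.1 provides the required problem.

Let $k=1$. If $\mu$ is absolutely continuous, then $W(a)=H$ is a Rademacher field for $\mu$, and Proposition 4.1 gives (a). Conversely, (b) means that $D_\mu(a)=H$ almost everywhere. Parts a and c of Theorem 2.1 then yield absolute continuity. □

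Lemma 5.1 also shows that the dimension bound from Sect. 5.2 fails for general $C^\infty$ data. Hence unrectifiability cannot be replaced by a bound on the Hausdorff dimension in Theorem 4.1a.

**Example 5.3** Let $m\geqq2$, and identify $H$ isometrically with $\mathbb R^{m-1}$. Take a compact Lebesgue null set $C\subseteq\mathbb R$ of Hausdorff dimension one. Then $K=C^{m-1}$ has Hausdorff dimension $m-1$.

Choose $\delta_j\searrow0$ such that the open $\delta_j$-neighbourhoods $O_j$ of $C$ satisfy $\mathcal H^1(O_{j+1})\leqq\delta_j/j$. Let $(\sigma^j)$ be a sequence in $\{-1,1\}^{m-1}$ in which every sign vector occurs infinitely often. Let $\psi_i$ be a primitive of the function which equals $\sigma^j_i$ on $O_j\setminus O_{j+1}$ for each $j$ and is zero elsewhere. Put $\varphi(a)=\sum_i\psi_i(a_i)$.

For $a\in K$ and $\|v\|<1$ we have

$$|\varphi(a+\delta_jv)-\varphi(a)-\delta_j(\sigma^j)^\top v|\leqq2(m-1)\delta_j/j .$$

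So (8) holds with $W(a)=\{0\}$. Lemma 5.1 yields a $C^\infty$ problem which satisfies $GCQ_{m-1}$ everywhere and whose gap set has Hausdorff dimension $m-1$. By [16, Th. 1.13], the lemma applies in the same way to every nonempty compact uniformly purely unrectifiable set $K$.

## 6 Complementarity Constraints

Example 5.3 exploits tangent directions which are attained only along sparse sequences of scales. This does not happen for complementarity constraints, and there Theorem 4.1b can be improved without semialgebraicity. Let

$$T_{\rm der}(X,x)=\{d\mid\operatorname{dist}(x+td,X)=o(t)\ \text{ as }t\searrow0\}$$

be the cone of derivable tangent directions.

**Theorem 6.1** *Let $m\geqq2$. The values of the points $x\in LWPO(f,X)\setminus KT_\geq(f,g,h)$ with*

$$L(g,h,x)\subseteq\operatorname{cl}\big(T_{\rm der}(X,x)+T_{\rm der}(X,x)\big) \tag{9}$$

*form a countably $(m-2)$-rectifiable set.*

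*Proof* Let $x$ be such a point. Choose $U\in\mathcal U$ containing $x$ such that $y=f(x)$ is $U$-minimal. By (1) and (9), there are $d^1,d^2\in T_{\rm der}(X,x)$ with $\nabla f(x)^\top(d^1+d^2)<0$. Choose rational vectors $u>\nabla f(x)^\top d^1$ and $w>\nabla f(x)^\top d^2$ with $s:=-(u+w)>0$. Derivability gives $j\in\mathbb N$ such that

$$y+tu\in Z_U\ \text{ and }\ y+tw\in Z_U\quad\text{for all }0\leqq t\leqq1/j. \tag{10}$$

There are countably many choices of $(U,u,w,j)$. It therefore suffices to treat the set $E$ of all $U$-minimal points satisfying (10) for one such choice, and we may assume $E\neq\emptyset$.

By minimality, neither $u<0$ nor $w<0$ holds. Hence $u$ and $s$ are linearly independent. Let $N$ be their span, and put $c=1/\min_is_i$. For sufficiently close $y,y'\in E$ write

$$y'-y=\alpha u+\beta s+\zeta,\qquad\zeta\in N^\perp .$$

After interchanging the two points if necessary, we have $0\leqq\alpha\leqq1/j$. By (10) and minimality, neither of the vectors

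$$y'-(y+\alpha u)=\beta s+\zeta,\qquad y-(y'+\alpha w)=(\alpha-\beta)s-\zeta$$

is positive. Thus $\beta\leqq c\|\zeta\|$ and $\alpha-\beta\leqq c\|\zeta\|$. Together with $\alpha\geqq0$, this gives $\alpha\leqq2c\|\zeta\|$ and $|\beta|\leqq c\|\zeta\|$.

So $\|y'-y\|$ is bounded by a fixed multiple of $\|\zeta\|$. On each sufficiently small piece of $E$, the projection onto the $(m-2)$-dimensional space $N^\perp$ therefore has a Lipschitz inverse. □

The comparison of two nearby points is modelled on the classical argument for singular sets of convex functions [25].

Now let the constraints of MOP have the form

$$\tilde g(x)\leqq0,\quad\tilde h(x)=0,\quad c^1(x)\geqq0,\quad c^2(x)\geqq0,\quad c^1_i(x)c^2_i(x)=0\ \text{ for all }i. \tag{11}$$

MPCC-LICQ holds at a feasible point if the gradients of those components of $\tilde g,\tilde h,c^1,c^2$ which vanish there are linearly independent. It is known to imply the GCQ. The weak Kuhn–Tucker points of this formulation are the points which are S-stationary for some weighted sum of the objectives [10, 21].

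**Corollary 6.1** *Let the data in (11) and $f$ be continuously differentiable, let $m\geqq2$, and let MPCC-LICQ hold on $X$. Then $G(f)$ is countably $(m-2)$-rectifiable. For $m=2$ it is countable.*

*Proof* We verify (9). Let $d$ lie in the linearization cone at $x$, and let $I=\{i\mid c^1_i(x)=c^2_i(x)=0\}$. By MPCC-LICQ, there is $d^1$ with $\nabla c_i^1(x)^\top d^1=\nabla c_i^1(x)^\top d$ for $i\in I$ which is orthogonal to all other gradients occurring in MPCC-LICQ. Put $d^2=d-d^1$.

Both vectors lie in the linearization cone, and $\nabla c^2_i(x)^\top d^1=\nabla c^1_i(x)^\top d^2=0$ for $i\in I$. For $l=1,2$, the implicit function theorem gives an arc $x+td^l+o(t)$ along which all components of $\tilde g,\tilde h,c^1,c^2$ that vanish at $x$ equal their linearizations at $x+td^l$. These arcs are feasible for small $t\geqq0$. Hence $d^1,d^2\in T_{\rm der}(X,x)$, and Theorem 6.1 applies. □

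The dimension $m-2$ is optimal. For $X=\{x\in\mathbb R^m\mid x_1\geqq0,\ x_2\geqq0,\ x_1x_2=0\}$ we have $\Sigma_1=\emptyset$ and $\Sigma_2=\{x_1=x_2=0\}$, so the value of (7) is $m-2$.

## 7 Final Remarks

Apart from Theorem 5.1, the results measure the gap by objective values or reference points. They do not bound the set of all decision vectors without multipliers, since $f$ may map a large set of them to a single value.

For constraints which are merely $C^1$, we have not determined the exact condition under which $G(f)$ is purely $r$-unrectifiable for every $f$. By (2) and Theorem 4.1, $\mathcal H^r(\Sigma_{m-r})=0$ is sufficient. By Theorem 5.1, pure $r$-unrectifiability of $\Sigma_{m-r}$ is necessary. The two conditions agree for semialgebraic constraints.

Theorem 5.3 describes the exceptional reference points in terms of measures. A description in terms of sets appears to be harder, because there are Lebesgue null sets in the plane which contain a point of differentiability of every real-valued Lipschitz function [15]. We also do not know whether Theorem 6.1 extends to all levels, that is, whether $G_k(f)$ is countably $(m-k-1)$-rectifiable for $k<m$ whenever all tangent directions to $X$ are derivable.

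## References

1. Aghezzaf, B., Hachimi, M.: On a gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **109**, 431–435 (2001)
2. Alberti, G., Marchese, A.: On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. Geom. Funct. Anal. **26**, 1–66 (2016)
3. Bárány, I., Karasev, R.: Notes about the Carathéodory number. Discrete Comput. Geom. **48**, 783–792 (2012)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Castellani, M., Pappalardo, M.: About a gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **109**, 437–439 (2001)
6. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
7. De Philippis, G., Rindler, F.: On the structure of $\mathcal A$-free measures and applications. Ann. Math. **184**, 1017–1039 (2016)
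8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
9. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
10. Flegel, M.L., Kanzow, C.: On the Guignard constraint qualification for mathematical programs with equilibrium constraints. Optimization **54**, 517–534 (2005)
11. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
12. Haeser, G., Ramos, A.: Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. **187**, 469–487 (2020)
13. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
14. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026)
15. Preiss, D.: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. **91**, 312–345 (1990)
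16. Maleva, O., Preiss, D.: Cone unrectifiable sets and non-differentiability of Lipschitz functions. Israel J. Math. **232**, 75–108 (2019). Numbering as in arXiv:1709.04233
17. Marchese, A., Schioppa, A.: Lipschitz functions with prescribed blowups at many points. Calc. Var. Partial Differ. Equ. **58**, 112 (2019). Numbering as in arXiv:1612.05280
18. Pascoletti, A., Serafini, P.: Scalarizing vector optimization problems. J. Optim. Theory Appl. **42**, 499–524 (1984)
19. Preiss, D., Zajíček, L.: Directional derivatives of Lipschitz functions. Israel J. Math. **125**, 1–27 (2001)
20. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw (1937)
21. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
22. Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02256-7
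23. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998). General reference for tangent cones and derivability
24. Wang, S., Yang, F.M.: A gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **68**, 389–391 (1991)
25. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. **29**, 340–348 (1979)
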